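# A Short Proof of the Convergence Rate of Deep Neural Networks for Functions with Singularity on Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaizumi and Fukumizu showed that least squares over deep neural networks (DNNs) estimates piecewise smooth functions at almost the minimax rate, for both smooth and piecewise linear activations. We give a short, self-contained proof. The approximant is a program of boundedly many table lookups, carried out in exact integer arithmetic. The singularity enters only through the address of a lookup, and one lemma converts the program into a network for every admissible activation. The proof needs weaker assumptions and smaller networks than the original, and it reduces the factor $\log^2 n$ in the risk to $\log n$. We also correct a logarithmic factor in the published network size and give short proofs of the minimax and linear lower bounds.

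## 1 Introduction

Regression functions with jumps are a basic setting in which DNNs provably outperform kernel methods. Consider $n$ independent observations from the model

$$Y_i=f^*(X_i)+\xi_i,\qquad X_i\in[0,1]^D,\qquad \xi_i\sim N(0,\sigma^2). \tag{1}$$

The function $f^*$ is $\beta$-smooth on each of $M$ pieces, which are cut out by $J$ hypersurfaces of smoothness $\alpha$. Put

$$r_n=n^{-2\beta/(2\beta+D)}+n^{-\alpha/(\alpha+D-1)}.$$

The main theorem of Imaizumi and Fukumizu (2022, Theorem 7), a paper cited below as IF, bounds the risk of a least squares DNN estimator by $CMr_n\log^2n$. We give a simpler proof of this bound.

The usual argument assembles approximate modules for squares, products, monomials, cutoffs of cubes and indicators of pieces. It follows their errors through every composition, and it needs different modules for smooth and for piecewise linear activations. We replace this construction by three observations.

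1. **Arithmetic can be exact.** With $K$ parameters available, all relevant numbers have boundedly many digits in base $\lceil\sqrt K\rceil$. The multiplication table for this base has $O(K)$ entries. Hence table lookups suffice to evaluate a Taylor polynomial.
2. **The singularity is part of an address.** The sides of the hypersurfaces on which $x$ lies form $J$ bits. We append them to the address at which the Taylor coefficients are stored. Nothing is multiplied by an indicator.
3. **The activation is needed once.** A lookup is a step function, so it erases small errors in its argument. A network that imitates a step and the identity can therefore run the whole program.

The statistical step is one exponential moment computation. The complete proof is in Appendices A and B, and it quotes nothing beyond Taylor's theorem and elementary probability.

### 1.1 Related Studies

The closest approximation result is that of Petersen and Voigtlaender (2018), who obtained bounded depth and the optimal number of weights for piecewise smooth functions. Their proof is for the ReLU and uses an approximate multiplier and cutoff networks. IF follow this plan for general activations, using the construction of Yarotsky (2017).

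For globally smooth targets, Ohn and Kim (2019) treat piecewise linear and locally quadratic activations by two separate constructions. Gühring and Raslan (2021) use approximate partitions of unity. Liu et al. (2026) obtain a single logarithm for infinitely differentiable activations, and Nagler (2026) removes the logarithm for the ReLU. The last two works also dispense with sparsity constraints, which we do not attempt.

Several of our ingredients are known. Retrieving Taylor coefficients before evaluating one polynomial is the scheme of Lu et al. (2021) and Kohler and Langer (2021). Arithmetic with threshold gates is classical (Siu and Bruck, 1990), as are digit extraction (Bartlett et al., 1998) and the simulation of one activation by another (DasGupta and Schnitger, 1993). Kong et al. (2025) use binary digits to approximate smooth functions with threshold and linear neurons. Kratsios et al. (2026) develop a general theory of compiling circuits into networks. Our contribution is to reduce the entire piecewise smooth construction to one kind of instruction, so that a single short lemma controls the size, the weights, the exceptional set and the supremum norm.

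The covering argument is standard (Schmidt-Hieber, 2020), and the exponential moment argument follows the approach of Barron (1991). The lower bounds combine the method of Assouad (1983), the boundary perturbations of Korostelev and Tsybakov (1993), and the quadratic hull idea of Donoho et al. (1990).

### 1.2 Paper Organization

Sections 2 and 3 define the networks and the target functions. Section 4 states the approximation and generalization results, and Section 5 compares DNNs with linear estimators. Appendices A and B prove the main theorem. Appendices C and D prove the complementary results and are not needed for it.

### 1.3 Notation

Let $I=[0,1]$, $[p]=\{1,\dots,p\}$ and $\chi(t)=\mathbf 1\{t\ge0\}$. The vector $x_{-d}$ is $x$ with its $d$-th coordinate removed. We write $\|\cdot\|$ for the $L^2(P_X)$ norm.

The letter $C$ denotes a constant that may change between occurrences. In approximation statements it depends only on $\alpha,\beta,D,J$, the Hölder radius $F$ and the activation. In statistical statements it may also depend on $\sigma$, $P_X$ and the output bound $F_0$. It never depends on $n$, $K$, $M$ or $f^*$.

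## 2 Deep Neural Networks

A network with $L$ layers is a composition of $L$ affine maps, with an activation $\eta$ applied coordinatewise between consecutive maps. Let $\mathcal G(L,S,B)$ be the set of functions $g:I^D\to[-F_0,F_0]$ given by networks with at most $L$ layers and at most $S$ nonzero parameters, each of absolute value at most $B$.

**Assumption 1.** The activation $\eta$ is Lipschitz and has the following two properties.

- (a) For some $t_*\in\mathbb R$ and $c\ne0$, we have $\eta(t_*+t)=\eta(t_*)+ct+O(t^2)$ as $t\to0$.
- (b) One of $\psi=\eta$ and $\psi=\eta(\cdot+1)-\eta$ satisfies $\psi(t)=\psi_\pm+O(1/|t|)$ as $t\to\pm\infty$, with $\psi_+\ne\psi_-$.

This covers both cases of Assumption 1 in IF. Their smooth activations have bounded first and second derivatives and a point where $\eta'\neq0$, which gives (a). Their tail condition gives (b), with the first choice of $\psi$ for bounded activations and the second for asymptotically linear ones. Their piecewise linear activations satisfy (a) at $t_*=1$ and (b) with the second choice. We do not need their condition on derivatives of order up to $\alpha\vee\beta$.

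### 2.1 Regression Problem and Estimator

In (1), let $D\ge2$, let the noise be independent of the design, and let $P_X$ have a density bounded away from zero and infinity. The estimator is any measurable choice

$$\hat f\in\operatorname*{argmin}_{g\in\mathcal G(L,S,B)}\sum_{i=1}^n\bigl(Y_i-g(X_i)\bigr)^2 .$$

## 3 Functions with Singularity

For $\gamma>0$, the Hölder norm of a function is the largest supremum norm of its derivatives of order at most $\lfloor\gamma\rfloor$, plus the largest $(\gamma-\lfloor\gamma\rfloor)$-Hölder constant of those of order $\lfloor\gamma\rfloor$. Let $H^\gamma_F(I^d)$ be the ball of radius $F$ in this norm.

Fix $\alpha,\beta>0$ and $J\ge1$. Functions $h_j\in H_F^\alpha(I^{D-1})$ and directions $d_j\in[D]$ assign to each point a pattern $\tau^*(x)\in\{0,1\}^J$, where

$$\tau_j^*(x)=\chi\bigl(x_{d_j}-h_j(x_{-d_j})\bigr).$$

The class $\mathcal F=\mathcal F^{PS}_{\alpha,\beta,M}$ consists of all functions

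$$f^*(x)=f_{\tau^*(x)}(x),$$

where the family $(f_\nu)_{\nu\in\{0,1\}^J}\subset H^\beta_F(I^D)$ has at most $M$ distinct members. Grouping the patterns that share a function gives the pieces of IF. The two definitions differ only on the hypersurfaces, which are null sets.

## 4 Generalization Error of Deep Neural Networks

### 4.1 Approximation Result

A *staircase* with $m$ jumps is a function

$$T(t)=a_0+\sum_{j=1}^m a_j\chi(t-t_j),\qquad a_j,t_j\in\mathbb Z .$$

Write $|T|_1=\sum_{j=0}^m|a_j|$. A *program* with input $x\in[0,1)^D$ and output $y$ has the form

$$v_i=T_i\bigl(\ell_i(x,v_1,\dots,v_{i-1})\bigr)\quad(i\in[p]),\qquad y=\sum_{i=1}^pw_iv_i .$$

Here the $T_i$ are staircases, the $\ell_i$ are affine with integer coefficients, and the $w_i$ are integers.

Let $K\ge2$ be an integer. A program is *short* if $p\le C$, each staircase has at most $CK$ jumps, and all integers in its description have absolute value at most $K^C$. Its output is then called *computable*.

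A *form* is an affine combination of the coordinates of $x$ and boundedly many computable functions, with integer coefficients bounded by $K^C$. By concatenating programs, any form can serve as the argument of a further instruction. A form in computable functions alone is computable. We combine programs only boundedly many times, so all constants stay independent of $K$ and $f^*$.

We proceed in three steps. The first is the only one that involves networks.

**Lemma 1 (Simulation).** *Under Assumption 1, there is $\kappa\ge1$, depending only on $\eta$, with the following property. For every short program and $\varepsilon\in(0,1)$, there is a network $g$ with at most $C$ layers and $CK$ parameters, each bounded by $(K/\varepsilon)^C$, such that*

$$|g-y|\le\varepsilon\ \text{ outside a set of volume at most }\varepsilon,\qquad |g|\le\kappa\sum_i|w_i|\,|T_i|_1\ \text{ everywhere.}$$

The second step is school arithmetic in base $b=\lceil\sqrt K\rceil$.

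**Lemma 2 (Arithmetic).**

- *(a) Let $y_1,\dots,y_m$ be boundedly many computable functions with $0\le y_i<n_i$, for integers $n_i$ with $\prod_i n_i\le CK$. Every integer-valued function of $(y_1,\dots,y_m)$ that is bounded by $K^C$ is computable.*
- *(b) If a form satisfies $0\le\ell<b^r$ for an integer $r\le C$, then $\lfloor\ell\rfloor$ and its base-$b$ digits are computable. The program for $\lfloor\ell\rfloor$ can be chosen with $\sum_i|w_i|\,|T_i|_1<b^r$.*
- *(c) A product of two computable functions is computable.*

The third step evaluates a smooth function that is selected by previously computed bits. Set

$$s=\lceil\alpha\vee\beta\rceil,\qquad Q=b^{2s}\ge K^{s},\qquad U=Q^{s+1}.$$

**Lemma 3 (Smooth functions with an address).** *Let $\gamma\in\{\alpha,\beta\}$, and let $x'$ consist of $d\ge1$ coordinates of $x$. Suppose that $\tau(x)\in\{0,1\}^J$ has computable coordinates and that $\varphi_\nu\in H^\gamma_{F\vee1}(I^d)$ for all $\nu\in\{0,1\}^J$. Then some computable $y$ satisfies*

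$$\bigl|y(x)/U-\varphi_{\tau(x)}(x')\bigr|\le CK^{-\gamma/d}\qquad\text{for all }x\in[0,1)^D .$$

We apply Lemma 3 first to the boundaries, to find the address, and then to the functions on the pieces.

**Theorem 4 (Approximation error).** *Suppose that Assumption 1 holds and $F_0\ge(4\kappa+2)F$. For every $f^*\in\mathcal F$ and $K\ge2$, there is $g\in\mathcal G(C,CK,K^C)$ with*

$$\|g-f^*\|_{L^2(I^D)}^2\le C\bigl(K^{-2\beta/D}+K^{-\alpha/(D-1)}\bigr).$$

### 4.2 Generalization Result

**Lemma 5 (Oracle inequality).** *If $\eta$ is Lipschitz, $|f^*|\le F$, $n\ge2$ and $L,S,B\ge1$, then*

$$\mathbb E\|\hat f-f^*\|^2\le4\inf_{g\in\mathcal G(L,S,B)}\|g-f^*\|^2+C\,\frac{SL\log(nSB)}n .$$

Together with Theorem 4, this gives the main result.

**Theorem 6 (Generalization error).** *Suppose that Assumption 1 holds and $F_0\ge(4\kappa+2)F$. There is an integer constant $C_0$ such that, for all $n\ge2$, $L\ge C_0$, $S\ge C_0nr_n$ and $B\ge n^{C_0}$,*

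$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|^2\le C\,\frac{SL\log(nSB)}{n}.$$

**Corollary 7.** *In Theorem 6, let $B$ be at most a fixed power of $n$.*

- *(i) For $L=C_0$ and $S=\lceil C_0nr_n\rceil$, the risk is $O(r_n\log n)$.*
- *(ii) For $C_0\le L=O(\log n)$ and $S=\lceil C_0(Mn^{D/(2\beta+D)}+n^{(D-1)/(\alpha+D-1)})\rceil$, the risk is $O(Mr_n\log^2n)$.*

**Remark 8 (Comparison with the published statement).** Part (ii) is the bound of Theorem 7 in IF, and it permits their lower bounds on $L$ and $B$. Part (i) improves that bound. As in IF, constants depend on $J$. IF use one sufficiently large $F$ for both the Hölder radius and the output bound. Our $F_0$ serves as that number, since enlarging the radius keeps $f^*$ in the class.

IF print the value of $S$ in (ii) with an additional factor $\log^2n$, so Corollary 7 reaches their bound with fewer parameters. For their larger $S$, with logarithmic depth and polynomial $B$, Theorem 6 gives $O(Mr_n\log^4n)$. This proves their Corollary 8 for that choice as well. The next result shows that $\log^4 n$ cannot then be lowered to $\log^2 n$, so the additional factor in $S$ has to be dropped in this regime.

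**Proposition 9 (Cost of the larger network).** *Let $\eta$ be the ReLU, let $P_X$ be uniform, and let $f^*=0$. If $S\asymp nr_n\log^2n$, $L\asymp\log n$ and $n^4\le B\le n^{O(1)}$, then $\mathbb E\|\hat f-f^*\|^2\gtrsim r_n\log^4n$ for large $n$.*

### 4.3 Minimax Lower Bound

Corollary 7(i) is optimal up to one logarithm, by Theorem 13 of IF, which we reprove.

**Theorem 10.** *If $M\ge2$, every estimator $\bar f$ satisfies $\sup_{f^*\in\mathcal F}\mathbb E\|\bar f-f^*\|^2\ge r_n/C$.*

## 5 Advantage over Linear Estimators

An estimator is *linear* if it has the form $\sum_iY_i\Upsilon_i(x;X_1,\dots,X_n)$. The following bound, also stated by IF, comes from the same construction as Theorem 10.

**Proposition 11.** *If $M\ge2$, every linear estimator has worst-case risk over $\mathcal F$ at least $n^{-\alpha/(2\alpha+D-1)}/C$.*

Comparing exponents shows that the estimator of Corollary 7 beats every linear estimator by a power of $n$ whenever $\alpha(D-2\beta)<2\beta(D-1)$. This includes series estimators with a deterministic truncation level. We do not revisit the separate wavelet and curvelet calculations of IF.

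## 6 Conclusion

The rate for piecewise smooth regression follows from the ability of a network to imitate a step and to pass a number to the next layer. Depth lets the network first determine the piece that contains its input and then use the answer as an address. Smoothness of the target is used only through Taylor's theorem.

## Appendix A. Proof of Theorem 4

### A.1 Proof of Lemma 1

**Step (i). Two gates.** For $\rho>0$, put

$$\iota(t)=\frac{\eta(t_*+\rho t)-\eta(t_*)}{c\rho},\qquad\theta(t)=\frac{\psi(t/\rho)-\psi_-}{\psi_+-\psi_-}.$$

Each gate uses at most two neurons. Since $\eta$ is Lipschitz and $\psi$ is bounded, the estimates in Assumption 1 hold globally. Thus, for some $\kappa\ge1$ depending only on $\eta$,

$$|\iota(t)-t|\le\kappa\rho t^2,\qquad|\theta(t)-\chi(t)|\le\kappa\rho/|t|,\qquad|\theta|\le\kappa .$$

Choose $R$ with $4p/\varepsilon\le R\le(K/\varepsilon)^C$ that bounds every $|T_i|_1$, the sum $\sum_i|w_i|$, and the sum of the absolute coefficients of each $\ell_i$. Set $\delta=R^{-4}$ and $\rho=\delta^3/\kappa$. Then $\iota$ has error at most $\delta$ for $|t|\le1/\delta$, and $\theta$ has error at most $\delta$ for $|t|\ge\delta$.

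Replace each staircase $T$ by

$$\tilde T(t)=a_0+\sum_ja_j\,\theta(t-t_j+1/R).$$

Call a number *safe* if its fractional part is at most $1-2/R$. If $t$ is safe, then each $t-t_j$ is either at least $0$ or at most $-2/R$. Hence

$$t\text{ safe and }|t'-t|\le\frac1{2R}\quad\Longrightarrow\quad|\tilde T(t')-T(t)|\le R\delta. \tag{2}$$

**Step (ii). The network.** Start from $x^0=x$ and $v^0=0$. In each round $r=1,\dots,p$, recompute all the values:

$$x^r=\iota(\iota(x^{r-1})),\qquad v_i^r=\tilde T_i\bigl(\iota(\ell_i(x^{r-1},v^{r-1}))\bigr)\quad(i\in[p]).$$

The output is $g=\sum_iw_iv_i^p$. The bound on $|g|$ follows from $|\tilde T_i|\le\kappa|T_i|_1$.

A round consists of a hidden layer with $D+p$ neurons, for the inner copies of $\iota$, and a hidden layer with at most $CK$ neurons. Of any two consecutive layers, one has bounded width. The network therefore has $2p+1$ layers and at most $CK$ parameters. Each parameter is bounded by a fixed power of $KR$, hence by $(K/\varepsilon)^C$.

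**Step (iii). Accuracy.** In the exact program, the argument of $T_i$ is $\langle u_i,x\rangle$ plus an integer, for a fixed $u_i\in\mathbb Z^D$. For uniformly distributed $x$, its fractional part is zero if $u_i=0$ and is uniform on $[0,1)$ otherwise. All $p$ arguments are therefore safe outside a set of volume at most $2p/R\le\varepsilon$.

Fix $x$ outside this set. For $r\le p$ we have $|x^r-x|_\infty\le2r\delta\le R\delta$. We show by induction on $r$ that

$$|v_i^r-v_i|\le R\delta\qquad\text{for all }i\le r .$$

For $i\le r$, the form $\ell_i$ involves only $x$ and values of index at most $r-1$. By the induction hypothesis, it is evaluated in round $r$ with error at most $R^2\delta$. Its exact value is bounded by $R^2$, so applying $\iota$ adds an error of at most $\delta$. Since $R\ge4$, we have $R^2\delta+\delta\le1/(2R)$, and (2) completes the induction.

Finally, $|g-y|\le R^2\delta\le\varepsilon$. ∎

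### A.2 Proof of Lemma 2

(a) The address $\ell=y_1+n_1y_2+n_1n_2y_3+\cdots$ determines the tuple and lies in $\{0,\dots,N-1\}$, where $N=\prod_in_i$. If $A_j$ is the required value at address $j$, use the single instruction

$$A_0+\sum_{j=1}^{N-1}(A_j-A_{j-1})\chi(\ell-j).$$

(b) Long division gives the digits in $r$ instructions:

$$e_i=\sum_{j=1}^{b-1}\chi\Bigl(\ell-\sum_{i'>i}b^{i'}e_{i'}-jb^i\Bigr),\qquad i=r-1,\dots,0 .$$

Output $\lfloor\ell\rfloor=\sum_ib^ie_i$, giving weight zero to all earlier instructions. The weighted sum in the statement equals $\sum_{i<r}b^i(b-1)=b^r-1$.

(c) A computable function is bounded by $K^C$. Add an integer to make it nonnegative and apply (b). This writes it as an integer affine combination of boundedly many digits. A product of two such expressions is an integer affine combination of digits and of products of two digits. The latter are computable by (a), because $b^2\le4K$. ∎

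### A.3 Proof of Lemma 3

Let $k=\lceil K^{1/d}\rceil$. By Lemma 2(b), the cell index $\lambda=\lfloor kx'\rfloor$ and the rounded input $z=\lfloor Qx'\rfloor$ have computable coordinates.

Expand the Taylor polynomial of $\varphi_\nu$ at $\lambda/k$, of degree $\lceil\gamma\rceil-1$, in monomials. This gives coefficients with $|c_a(\nu,\lambda)|\le C$ and

$$\Bigl|\varphi_\nu(x')-\sum_{|a|<\gamma}c_a(\nu,\lambda)(x')^a\Bigr|\le Ck^{-\gamma}.$$

The address $(\tau,\lambda)$ ranges over $2^Jk^d\le CK$ values. By Lemma 2(a) and (c),

$$y=\sum_{|a|<\gamma}\lfloor Qc_a(\tau,\lambda)\rfloor\,z^a\,Q^{s-|a|}$$

is computable. The number $y/U$ is the value of the Taylor polynomial after each coefficient and each coordinate has been changed by at most $1/Q$. The total error is thus at most $C(k^{-\gamma}+1/Q)\le CK^{-\gamma/d}$. ∎

### A.4 Combining the Lemmas

We may assume that $K$ exceeds a large constant, since otherwise $g=0$ suffices.

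Apply Lemma 3 to each $h_j$, with a constant address. We obtain computable $y_j$ with $|y_j/U-h_j(x_{-d_j})|\le CK^{-\alpha/(D-1)}$. The bit

$$\tau_j=\chi(Ux_{d_j}-y_j)$$

is computable, and it equals $\tau_j^*$ unless $|x_{d_j}-h_j(x_{-d_j})|\le CK^{-\alpha/(D-1)}$. Integrating first in $x_{d_j}$ for each $j$ gives

$$\operatorname{vol}\{\tau\ne\tau^*\}\le CK^{-\alpha/(D-1)}.$$

Apply Lemma 3 again, with the address $\tau$ and the functions $\varphi_\nu=\frac12+f_\nu/(4F)$. We obtain a computable $y$ with $|y/U-\varphi_\tau|\le CK^{-\beta/D}$. Since $\frac14\le\varphi_\nu\le\frac34$ and $K$ is large, $0\le y<U$. As $U$ is a power of $b$, Lemma 2(b) supplies a short program for $y$ with $\sum_i|w_i|\,|T_i|_1<U$.

Let $g_0$ be the network given by Lemma 1 for this program, with $\varepsilon=1/Q$, and put

$$g=4F\bigl(g_0/U-\tfrac12\bigr).$$

Then $|g|\le(4\kappa+2)F$ everywhere, so $g\in\mathcal G(C,CK,K^C)$. Outside a set of volume $CK^{-\alpha/(D-1)}$, we have $|g-f^*|\le CK^{-\beta/D}$. On that set, $|g-f^*|\le C$. Squaring and integrating proves Theorem 4. ∎

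## Appendix B. Proof of Theorem 6

### B.1 Proof of Lemma 5

**Step (i). Rounding the parameters.** After deleting neurons with no nonzero outgoing weight, each hidden layer has at most $S$ neurons. Pad each hidden layer with unused neurons to width $W=S\vee D$. Let $A\ge1$ bound both $|\eta(0)|$ and the Lipschitz constant of $\eta$, and put $\Lambda=3AWB$.

Round every parameter toward zero to a multiple of $\epsilon=\Lambda^{-L}/n$. By induction, the outputs of layer $l$ are bounded by $\Lambda^l$ in both networks, and they differ by at most $\epsilon\Lambda^l$. The induction steps are

$$A(1+WB\Lambda^{l-1}+B)\le\Lambda^l,\qquad A(WB\epsilon\Lambda^{l-1}+W\epsilon\Lambda^{l-1}+\epsilon)\le\epsilon\Lambda^l .$$

Thus rounding changes the function by at most $1/n$. A rounded network is specified by its depth and by $S$ pairs of a position and a value. The set $\mathcal N$ of rounded members of $\mathcal G(L,S,B)$ therefore satisfies

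$$\log|\mathcal N|\le\log L+S\log\bigl(2LW^2(2B/\epsilon+1)\bigr)\le CSL\log(nSB). \tag{3}$$

**Step (ii). An exponential moment.** For a function $g$, write $u=g-f^*$ and

$$Z(g)=\frac1n\sum_{i=1}^n\bigl(u(X_i)^2-2\xi_iu(X_i)\bigr),\qquad\Phi(g)=\tfrac14\|u\|^2-Z(g).$$

The estimator minimizes $Z$, and $\mathbb EZ(g)=\|u\|^2$ for fixed $g$. Hence $\mathbb EZ(\hat f)\le\inf_{g\in\mathcal G}\|g-f^*\|^2$.

For $g\in\mathcal N$ we have $|u|\le V:=F+F_0+1$. Put $\zeta=1/(4\sigma^2+V^2)$. Integrate the Gaussian noise, and then use $e^{-t}\le1-t/2$ on $[0,1]$:

$$\mathbb Ee^{-\zeta(u(X)^2-2\xi u(X))}=\mathbb Ee^{-\zeta(1-2\zeta\sigma^2)u(X)^2}\le\mathbb Ee^{-\zeta u(X)^2/2}\le e^{-\zeta\|u\|^2/4}.$$

By independence, $\mathbb Ee^{n\zeta\Phi(g)}\le1$. Jensen's inequality gives

$$\mathbb E\max_{g\in\mathcal N}\Phi(g)\le\frac1{n\zeta}\log\sum_{g\in\mathcal N}\mathbb Ee^{n\zeta\Phi(g)}\le\frac{\log|\mathcal N|}{n\zeta}. \tag{4}$$

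Rounding $\hat f$ changes $\Phi$ by at most $(3V+2n^{-1}\sum_i|\xi_i|)/n$. Therefore

$$\tfrac14\mathbb E\|\hat f-f^*\|^2=\mathbb EZ(\hat f)+\mathbb E\Phi(\hat f)\le\inf_{g\in\mathcal G}\|g-f^*\|^2+\frac{\log|\mathcal N|}{n\zeta}+\frac{3V+2\sigma}n .$$

Now apply (3). ∎

### B.2 Combining the Bounds

Take

$$K=\lceil nr_n\rceil=\bigl\lceil n^{D/(2\beta+D)}+n^{(D-1)/(\alpha+D-1)}\bigr\rceil .$$

Then $2\le K\le n^2$ and $K^{-2\beta/D}+K^{-\alpha/(D-1)}\le r_n$. For large $C_0$, the network of Theorem 4 belongs to $\mathcal G(L,S,B)$. Since $P_X$ has a bounded density, the infimum in Lemma 5 is at most $Cr_n\le CS/n$. This proves Theorem 6, and Corollary 7 follows by substitution. ∎

## Appendix C. Proofs of Theorem 10 and Proposition 11

Fix an estimator and write $\mathcal R(f)$ for its risk at $f$.

**Step (i). Assouad's bound.** Let $\phi_1,\dots,\phi_m$ be nonzero on disjoint sets, with $\|\phi_i\|^2\asymp1/n$. For any bounded $f_0$ and independent uniform signs $\omega_i$, we claim that

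$$\mathbb E_\omega\mathcal R\Bigl(f_0+\sum_i\omega_i\phi_i\Bigr)\gtrsim\frac mn. \tag{5}$$

Consider two sign vectors that differ only at $i$. Their squared losses on $\{\phi_i\ne0\}$ sum to at least $2\|\phi_i\|^2$. By the Cauchy–Schwarz and Jensen inequalities, their sample densities $p,p'$ satisfy

$$\int p\wedge p'\ge\frac12\Bigl(\int\sqrt{pp'}\Bigr)^2=\frac12\Bigl(\mathbb Ee^{-\phi_i(X)^2/(2\sigma^2)}\Bigr)^{2n}\ge\frac12e^{-n\|\phi_i\|^2/\sigma^2}\gtrsim1 .$$

Averaging over these pairs and summing over $i$ proves (5).

**Step (ii). Bumps.** Take a nonzero smooth $\varphi\ge0$ supported in $(0,1)^d$. For $\lambda\in\{0,\dots,k-1\}^d$, put $\varphi_\lambda(x)=k^{-\gamma}\varphi(kx-\lambda)$. If $|c_\lambda|\le1$, the derivatives of order $j$ of $\sum_\lambda c_\lambda\varphi_\lambda$ are $O(k^{j-\gamma})$.

Use this with $j=\lfloor\gamma\rfloor$ for points more than $1/k$ apart, and with $j=\lfloor\gamma\rfloor+1$ for closer points. It bounds the Hölder norm uniformly in $k$. Scale $\varphi$ so that the bound is $a=(F\wedge1)/2$.

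With $d=D$, $\gamma=\beta$ and $k=\lceil n^{1/(2\beta+D)}\rceil$, inequality (5) gives the lower bound $k^D/n\asymp n^{-2\beta/(2\beta+D)}$.

**Step (iii). Boundaries.** Now take $d=D-1$ and $\gamma=\alpha$. For integers $0\le r<G:=\lfloor k^\alpha\rfloor$, the sets

$$E_{r\lambda}=\{x:0\le x_D-ark^{-\alpha}<\varphi_\lambda(x_{-D})\}\subset I^D$$

are disjoint and have volume of order $k^{-(\alpha+D-1)}$. For any signs $\omega_{r\lambda}$, put

$$f_{r,\omega}=F\,\mathbf 1\{x_D<ark^{-\alpha}\}+\frac F2\sum_\lambda(1+\omega_{r\lambda})\mathbf 1_{E_{r\lambda}} .$$

This equals $F\,\mathbf 1\{x_D<h(x_{-D})\}$ for some $h\in H_F^\alpha(I^{D-1})$, so it belongs to $\mathcal F$. With $r=0$ and $k=\lceil n^{1/(\alpha+D-1)}\rceil$, inequality (5) gives the lower bound $k^{D-1}/n\asymp n^{-\alpha/(\alpha+D-1)}$. This proves Theorem 10.

**Step (iv). Linear estimators.** Assume that $\mathcal R^*=\sup_{\mathcal F}\mathcal R$ is finite. For a linear estimator,

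$$\mathcal R(f)=\mathbb E\Bigl\|\sum_if(X_i)\Upsilon_i-f\Bigr\|^2+\sigma^2\sum_i\mathbb E\|\Upsilon_i\|^2$$

is a nonnegative quadratic form plus a constant. In particular, it is even and convex, so $g_r=(f_{r,\omega}-f_{r,-\omega})/2$ satisfies $\mathcal R(g_r)\le\mathcal R^*$. Under random signs the $g_r$ are independent and centered. The cross terms therefore vanish, and

$$\mathbb E_\omega\mathcal R\Bigl(G^{-1/2}\sum_rg_r\Bigr)=\frac1G\sum_r\mathbb E_\omega\mathcal R(g_r)\le\mathcal R^*.$$

Take $k=\lceil n^{1/(2\alpha+D-1)}\rceil$. Then (5) applies to the left side, with the functions $\frac F2G^{-1/2}\mathbf 1_{E_{r\lambda}}$. It gives $\mathcal R^*\gtrsim Gk^{D-1}/n\asymp n^{-\alpha/(2\alpha+D-1)}$. ∎

## Appendix D. Proof of Proposition 9

**Step (i). Storing signs.** Let $k$ and $l$ be the integer parts of small constant multiples of $S$ and $L$. In this appendix, put $q=\lfloor\frac12\log_2S\rfloor$, $b=2^q$ and $m=klq$. Then $m\asymp nr_n\log^4n=o(n)$.

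Divide the cube along $x_1$ into $m$ equal slabs, indexed lexicographically by $(i,j,h)\in[k]\times[l]\times[q]$. Fix $0<\epsilon\le F_0\wedge1$. We claim that, for any signs $\omega_{ijh}$, some network in $\mathcal G(L,S,B)$ is bounded by $\epsilon$ and equals $\epsilon\omega_{ijh}$ on slab $(i,j,h)$ whenever the fractional part of $mx_1$ is at most $1-n^{-2}$.

Encode $(\omega_{ijh})_h$ as the bits of $e_{ij}\in\{0,\dots,b-1\}$, and put $\mu_i=\sum_j2e_{ij}(2b)^{-j}$. The network performs the following operations.

1. It finds $(i,j,h)$ by long division of $mx_1$ and looks up $\mu=\mu_i$.
2. In round $j'=1,\dots,l$, it reads $2e_{ij'}=\lfloor2b\mu\rfloor$ and replaces $\mu$ by $2b\mu-\lfloor2b\mu\rfloor$. A table addressed by $(e_{ij'},j,h)$ adds $\epsilon\omega_{ij'h}\mathbf 1\{j=j'\}$ to a running sum.
3. It clips the sum to $[-\epsilon,\epsilon]$.

The ReLU copies values exactly, and $n^2[(t+n^{-2})_+-t_+]=\chi(t)$ for $t\notin(-n^{-2},0)$. Every remainder $\mu$ is at most $1-1/(2b-1)$, so all operations are exact on the stated set. With narrow layers between lookups, the depth is $O(l)$, the number of parameters is $O(k+l^2bq)$, and their size is $O(n^3)$. This proves the claim.

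**Step (ii). Fitting noise.** Choose each sign to be the sign of the sum of the noise variables in its slab. The number of observations in a slab is binomial with mean $n/m\to\infty$. The expected absolute value of each sum is therefore at least $c\sqrt{n/m}$, for a constant $c>0$. With $Z$ as in Appendix B and $\epsilon=c\sqrt{m/n}$,

$$\mathbb EZ(\hat f)\le\epsilon^2-2c\epsilon\sqrt{m/n}+O(n^{-2})=-c^2m/n+O(n^{-2}).$$

**Step (iii). The resulting risk.** For any fixed $\zeta>0$, there is $C_\zeta$ such that $e^{2\zeta^2\sigma^2u^2}\le1+\zeta C_\zeta u^2$ for $|u|\le V$. Integrating the noise shows that (4) also holds with $\Phi(g)=-Z(g)-C_\zeta\|g\|^2$. By (3), $\log|\mathcal N|\le C_1m$, with $C_1$ independent of $\zeta$. Rounding $\hat f$ as before gives

$$C_\zeta\,\mathbb E\|\hat f\|^2\ge\Bigl(c^2-\frac{C_1}\zeta\Bigr)\frac mn-O(1/n).$$

Take $\zeta=2C_1/c^2$. Since $m/n\asymp r_n\log^4n$, the proposition follows. ∎
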